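# A Short Proof that Policy Gradient Converges for Linear Quadratic Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravell, Mohajerin Esfahani and Summers proved that policy gradient methods converge globally for the linear quadratic regulator (LQR) with multiplicative noise. The rate is linear and the parameters are polynomial, whether the gradient is exact or estimated from rollouts. We give a short, self-contained proof with the same rates, valid for all of their step sizes. It rests on one observation: the aggregate state covariance of a gain is also the aggregate state covariance of every nearby gain, started from a slightly different initial covariance. Monotonicity then gives stability of the nearby gain and a two-sided comparison of the covariances in a single step. The proof needs no operator perturbation bounds, coercivity, Hessian, continuity argument or smoothed cost.

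## 1. Introduction

Policy gradient methods tune a feedback controller by descending its closed-loop cost, and they can do so from observed costs alone. The LQR is the standard problem on which to analyze them. Its cost is non-convex in the gain and finite only for stabilizing gains, yet Fazel, Ge, Kakade and Mesbahi [3] showed that gradient descent finds the optimum.

Gravell, Mohajerin Esfahani and Summers [5] extended this result to systems whose matrices are randomly perturbed at every time step. Such multiplicative noise represents model uncertainty, and the relevant notion of stability becomes mean-square stability. Their main result has a model-based part [5, Theorems 4.1–4.3] and a model-free part [5, Theorem 5.1]. The central difficulty is to show that a gradient step preserves stability and to bound how far it moves the state covariance. We settle both points with one short lemma and derive all four theorems.

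### 1.1 Related literature

The convergence proofs known to us follow two routes.

The *perturbation route* of [3, 5] bounds the norm of an inverse Lyapunov operator and then perturbs that operator. Stability of the new gain requires a separate argument by contradiction, using a trace bound and continuity of the spectral radius [5, Lemmas B.1–B.5]. The model-free analysis adds Lipschitz estimates for the cost and its gradient, together with the smoothing identity of [4]. D. Li [10] follows this route for general random parameters. The recent stochastic analysis of Y. Li and Xie [11] imports its local stability and smoothness estimates from [12].

The *coercivity route* is due to Bu et al. [1], and its shortest form is in the survey [7, Theorem 1 and Lemma 1]. One shows that the cost is analytic and coercive, bounds the Hessian on a compact sublevel set, and proves that the segment between consecutive iterates stays in that set. Compactness gives no polynomial step size. To obtain one, the Hessian must also be computed and estimated. See [9] for jump systems and [13] for continuous time.

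Several of our ingredients are borrowed.

- The cost difference formula and gradient domination come from [3, 5], and we derive them algebraically as in [1]. The passage from gradient domination to a linear rate is Polyak's [17].
- The stability argument for preconditioned steps goes back to Hewer [6]; see also [8].
- Certifying a perturbed system with a nominal Lyapunov solution is classical [15], and [13] uses a stability radius of the same form as ours.
- Subtracting two covariance equations is also standard. See for example [18, Lemma 3], where both gains are assumed in advance to be stabilizing and of bounded cost.
- Bounding the bias of a zeroth-order estimator by a Taylor remainder is familiar from [14]. Geometric truncation bounds appear in [11, 13].

### 1.2 Contributions

The contribution is the proof. We compare the two covariance equations in the semidefinite order, relative to the initial covariance, so that nothing has to be known in advance about the new gain.

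- In §3, this comparison (Lemma 3.4) replaces the five perturbation lemmas of [5]. It yields a first-order expansion of the cost with an explicit remainder on an explicit ball (Lemma 3.5), and the gradient formula follows as a by-product.
- In §4, one inequality shows that a gradient step stays in that ball. This removes the analyticity, coercivity, Hessian and segment arguments of the second route.
- In §5, the same expansion controls the bias of the gradient estimator and the cost of the exploratory gains. No further perturbation estimate is needed.

All four rates are those of [5], and Appendix B checks that every step size allowed there is allowed here. The sampling parameters are our own polynomials, with better dependence on the tolerance. Beyond the problem setup and linear algebra, the only result we quote is Hoeffding's inequality for vectors.

## 2. Linear Quadratic Control with Multiplicative Noise

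The problem is to minimize

$$
\mathbb E\sum_{t=0}^\infty \big(x_t^\top Qx_t+u_t^\top Ru_t\big)
\quad\text{subject to}\quad
x_{t+1}=\Big(A+\sum_{i=1}^p\delta_{ti}A_i\Big)x_t+\Big(B+\sum_{j=1}^q\gamma_{tj}B_j\Big)u_t ,
\tag{1}
$$

where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The scalar noises $\delta_{ti},\gamma_{tj}$ have mean zero and variances $\alpha_i,\beta_j$. They are i.i.d. in time, and independent of one another and of $x_0$. The matrices $Q$, $R$ and $\Sigma_0:=\mathbb E\,x_0x_0^\top$ are positive definite, with smallest eigenvalues $\sigma_Q$, $\sigma_R$ and $\sigma_0$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Let $\widetilde A,\widetilde B$ be copies of the two random matrices in (1), and define $b\ge0$ by

$$
b^2:=\|B\|^2+\sum_{j}\beta_j\|B_j\|^2 .
$$

Then $\mathbb E\,\widetilde B\widetilde B^\top\preceq b^2I$ and $\mathbb E\,\widetilde B^\top\widetilde B\preceq b^2I$.

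For the policy $u_t=Kx_t$, put $\widetilde A_K=\widetilde A+\widetilde BK$ and $Q_K=Q+K^\top RK$. On symmetric matrices define the adjoint pair of operators

$$
\mathcal F_K(X)=\mathbb E\,\widetilde A_KX\widetilde A_K^\top,\qquad
\mathcal F_K^*(X)=\mathbb E\,\widetilde A_K^\top X\widetilde A_K .
\tag{2}
$$

Both preserve the order $\preceq$, and $\mathbb E\,x_tx_t^\top=\mathcal F_K^t(\Sigma_0)$. The gain $K$ is *mean-square stabilizing*, written $K\in\mathcal K$, if $\mathcal F_K^t\to0$. In that case $\mathcal T_K:=(I-\mathcal F_K)^{-1}=\sum_{t\ge0}\mathcal F_K^t$ and its adjoint also preserve order. The aggregate covariance, value matrix and cost are

$$
\Sigma_K=\mathcal T_K(\Sigma_0),\qquad P_K=\mathcal T_K^*(Q_K),\qquad
C(K)=\langle Q_K,\Sigma_K\rangle=\langle P_K,\Sigma_0\rangle .
\tag{3}
$$

As in [5], an initial gain $K_0\in\mathcal K$ is given, and the optimal policy is then a linear feedback $K^*\in\mathcal K$ [2]. We use only that $K^*$ minimizes $C$ over $\mathcal K$. Set $C_0=C(K_0)$ and

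$$
g(K)=C(K)-C(K^*),\qquad
R_K=R+\mathbb E\,\widetilde B^\top P_K\widetilde B,\qquad
E_K=RK+\mathbb E\,\widetilde B^\top P_K\widetilde A_K .
$$

From (3) we have $\Sigma_K\succeq\Sigma_0$, $C(K)\ge\sigma_Q\operatorname{Tr}\Sigma_K$ and $C(K)\ge\sigma_0\operatorname{Tr}P_K$. Hence $C(K)\ge\sigma_0\sigma_Q$, and whenever $C(K)\le c$,

$$
\sigma_0I\preceq\Sigma_K\preceq\frac{c}{\sigma_Q}I,\qquad
\|P_K\|\le\frac{c}{\sigma_0},\qquad
\sigma_RI\preceq R_K\preceq h(c)I,
\tag{4}
$$

where $h(c):=\|R\|+b^2c/\sigma_0$.

Stability will always be checked with the following classical test.

**Lemma 2.1 (Lyapunov test).** *Let $\mathcal G$ be $\mathcal F_K$ or $\mathcal F_K^*$. If $X\succeq0$ and $Y:=X-\mathcal G(X)\succ0$, then $K\in\mathcal K$.*

*Proof.* The sums $\sum_{t<T}\mathcal G^t(Y)=X-\mathcal G^T(X)\preceq X$ have positive semidefinite terms, so $\mathcal G^t(Y)\to0$. Every symmetric matrix lies between $-aY$ and $aY$ for some $a>0$. Hence $\mathcal G^t\to0$, and the same holds for its adjoint. ∎

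## 3. Gradient Domination and Local Expansion of the Cost

Throughout this section $K\in\mathcal K$ and $K'=K+\Delta$.

### 3.1 The Cost is Gradient Dominated

**Lemma 3.1 (Cost difference).** *Let $D=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top R_K\Delta$. Then*

$$
P_K-\mathcal F_{K'}^*(P_K)=Q_{K'}-D .
\tag{5}
$$

*If $K'\in\mathcal K$, then*

$$
P_{K'}-P_K=\mathcal T_{K'}^*(D),\qquad C(K')-C(K)=\langle\Sigma_{K'},D\rangle .
\tag{6}
$$

*Proof.* Expand $Q_{K'}+\mathcal F_{K'}^*(P_K)$ in $\Delta$, using $\widetilde A_{K'}=\widetilde A_K+\widetilde B\Delta$. The constant term is $Q_K+\mathcal F_K^*(P_K)=P_K$, and the other terms sum to $D$. This proves (5). To obtain (6), apply $\mathcal T_{K'}^*$ and then pair with $\Sigma_0$. ∎

**Lemma 3.2 (Gradient domination).** *With $\lambda:=\sigma_R\sigma_0^2/\|\Sigma_{K^*}\|$,*

$$
g(K)\le\|\Sigma_{K^*}\|\operatorname{Tr}(E_K^\top R_K^{-1}E_K)
\le\frac{\|\Sigma_{K^*}\|}{\sigma_R}\|E_K\|_F^2
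\le\frac{1}{4\lambda}\|2E_K\Sigma_K\|_F^2 .
$$

*Proof.* Completing the square gives $D\succeq-E_K^\top R_K^{-1}E_K$ for every $\Delta$. Take $K'=K^*$ in (6), and then use $R_K\succeq\sigma_RI$ and $\Sigma_K\succeq\sigma_0I$. ∎

**Lemma 3.3 (Preconditioned step).** *If $0\prec H\preceq R_K^{-1}$, then $K'=K-HE_K$ lies in $\mathcal K$ and*

$$
C(K')\le C(K)-\sigma_0\operatorname{Tr}(E_K^\top HE_K).
$$

*Proof.* Since $HR_KH\preceq H$, we have $D\preceq-E_K^\top HE_K\preceq0$. The right side of (5) is therefore positive definite, and Lemma 2.1 gives $K'\in\mathcal K$. Now use (6) and $\Sigma_{K'}\succeq\sigma_0I$. ∎

Taking $H=I/\|R_K\|$ and using $C(K')\ge C(K^*)$ gives

$$
\sigma_0\|E_K\|_F^2\le\|R_K\|\,g(K).
\tag{7}
$$

In particular $E_{K^*}=0$. Applying (6) with base point $K^*$ then gives

$$
P_K\succeq P_{K^*},\qquad g(K)\ge\sigma_0\sigma_R\|K-K^*\|_F^2 .
\tag{8}
$$

Convergence of the cost therefore implies convergence of the gain.

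### 3.2 A Change of Gain is a Change of Initial Covariance

The next lemma is the main step. Define

$$
\kappa_K=\frac{3b\|\Sigma_K\|}{\sigma_0},\qquad
L_K=3\|\Sigma_K\|\big(2\kappa_K\|E_K\|_F+\|R_K\|\big).
$$

**Lemma 3.4 (Covariance comparison).** *If $\theta:=\kappa_K\|\Delta\|_F<1$, then $K'\in\mathcal K$ and*

$$
(1-\theta)\Sigma_{K'}\preceq\Sigma_K\preceq(1+\theta)\Sigma_{K'} .
$$

*Proof.* Let $W=\mathcal F_{K'}(\Sigma_K)-\mathcal F_K(\Sigma_K)$. For a unit vector $v$, put $y=\Sigma_K^{1/2}\widetilde A_K^\top v$ and $w=\Sigma_K^{1/2}\Delta^\top\widetilde B^\top v$. Then

$$
\mathbb E\|y\|^2=v^\top(\Sigma_K-\Sigma_0)v\le\|\Sigma_K\|,\qquad
\mathbb E\|w\|^2\le b^2\|\Delta\|^2\|\Sigma_K\| .
$$

Since $b\|\Delta\|\le\theta/3<1$, the Cauchy–Schwarz inequality gives

$$
|v^\top Wv|=\big|\mathbb E\,(2y^\top w+\|w\|^2)\big|\le3b\|\Delta\|\,\|\Sigma_K\|\le\theta\sigma_0 .
$$

Because $\Sigma_K-\mathcal F_{K'}(\Sigma_K)=\Sigma_0-W$, it follows that

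$$
(1-\theta)\Sigma_0\preceq\Sigma_K-\mathcal F_{K'}(\Sigma_K)\preceq(1+\theta)\Sigma_0 .
\tag{9}
$$

The left inequality and Lemma 2.1 give $K'\in\mathcal K$. Now apply the order-preserving map $\mathcal T_{K'}$ to (9). ∎

**Lemma 3.5 (Local expansion).** *If $\kappa_K\|\Delta\|_F\le\frac13$, then $K'\in\mathcal K$ and*

$$
\big|C(K')-C(K)-\langle2E_K\Sigma_K,\Delta\rangle\big|\le\frac{L_K}{2}\|\Delta\|_F^2 .
\tag{10}
$$

*In particular $\mathcal K$ is open, $C$ is differentiable on it, and $\nabla C(K)=2E_K\Sigma_K$.*

*Proof.* Lemma 3.4 gives $K'\in\mathcal K$ and

$$
\|\Sigma_{K'}-\Sigma_K\|\le\kappa_K\|\Delta\|_F\|\Sigma_{K'}\|,\qquad \|\Sigma_{K'}\|\le\tfrac32\|\Sigma_K\| .
$$

By (6), the quantity inside the absolute value in (10) equals

$$
2\langle E_K(\Sigma_{K'}-\Sigma_K),\Delta\rangle+\langle\Sigma_{K'},\Delta^\top R_K\Delta\rangle .
$$

Its modulus is at most $\|\Sigma_{K'}\|\big(2\kappa_K\|E_K\|_F+\|R_K\|\big)\|\Delta\|_F^2\le\frac12L_K\|\Delta\|_F^2$. ∎

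For $c\ge C(K^*)$, let $L(c)=\sup\{L_K:K\in\mathcal K,\ C(K)\le c\}$. On this sublevel set, (4) and (7) give $b\|E_K\|_F\le h(c)$, and so $L_K\le3\|\Sigma_K\|\,(6\|\Sigma_K\|/\sigma_0+1)\,h(c)$. Using (4) again,

$$
3\lambda\le3\sigma_0\sigma_R\le L(c)\le\frac{21\,c^2\,h(c)}{\sigma_0\sigma_Q^2}.
\tag{11}
$$

## 4. Global Convergence in the Model-Based Setting

We treat the three updates of [5] in turn. In each case every iterate lies in $\mathcal K$, and the stated contraction implies $K_s\to K^*$ by (8).

### 4.1 Gauss–Newton Descent

**Theorem 4.1 (Gauss–Newton).** *Let $K_{s+1}=K_s-\eta R_{K_s}^{-1}\nabla C(K_s)\Sigma_{K_s}^{-1}$ with $0<\eta\le\frac12$. Then*

$$
g(K_{s+1})\le\Big(1-2\eta\frac{\sigma_0}{\|\Sigma_{K^*}\|}\Big)g(K_s).
$$

*Proof.* Apply Lemma 3.3 with $H=2\eta R_{K_s}^{-1}$, followed by the first bound of Lemma 3.2. ∎

### 4.2 Natural Policy Gradient Descent

**Theorem 4.2 (Natural gradient).** *Let $K_{s+1}=K_s-\eta\nabla C(K_s)\Sigma_{K_s}^{-1}$ with $0<\eta\le1/(2h(C_0))$. Then*

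$$
g(K_{s+1})\le\Big(1-2\eta\frac{\sigma_R\sigma_0}{\|\Sigma_{K^*}\|}\Big)g(K_s).
$$

*Proof.* If $C(K_s)\le C_0$, then $H=2\eta I\preceq R_{K_s}^{-1}$ by (4). Lemma 3.3 and the second bound of Lemma 3.2 give the contraction and $C(K_{s+1})\le C_0$. The claim follows by induction. ∎

### 4.3 Policy Gradient Descent

We allow an error in the gradient, so that the same lemma can serve in §5.

**Lemma 4.3 (One step).** *Let $K\in\mathcal K$ and $0<\eta\le1/L_K$. Suppose $\|G-\nabla C(K)\|_F\le\nu$, where $3b\nu\le\sigma_0\sigma_R$. Then $K-\eta G\in\mathcal K$ and*

$$
g(K-\eta G)\le(1-2\eta\lambda)\,g(K)+\tfrac12\eta\nu^2 .
$$

*Proof.* The condition on $\nu$ gives $\kappa_K\nu\le\|\Sigma_K\|\|R_K\|$. Also $\|\nabla C(K)\|_F\le2\|E_K\|_F\|\Sigma_K\|$, so

$$
\kappa_K\big(\|\nabla C(K)\|_F+\nu\big)\le L_K/3 .
\tag{12}
$$

Thus Lemma 3.5 applies to $\Delta=-\eta G$. It gives stability and

$$
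C(K-\eta G)-C(K)\le-\eta\langle\nabla C(K),G\rangle+\frac\eta2\|G\|_F^2
=\frac\eta2\Big(\|G-\nabla C(K)\|_F^2-\|\nabla C(K)\|_F^2\Big).
$$

Finally, $\|\nabla C(K)\|_F^2\ge4\lambda\,g(K)$ by Lemma 3.2. ∎

**Theorem 4.4 (Policy gradient).** *Let $K_{s+1}=K_s-\eta\nabla C(K_s)$ with $0<\eta\le1/L(C_0)$. Then*

$$
g(K_{s+1})\le\Big(1-2\eta\frac{\sigma_R\sigma_0^2}{\|\Sigma_{K^*}\|}\Big)g(K_s).
$$

*In particular, this holds whenever*

$$
0<\eta\le\frac{\sigma_0\sigma_Q^2}{21\,C_0^2\,\big(\|R\|+b^2C_0/\sigma_0\big)} .
$$

*Proof.* If $C(K_s)\le C_0$, then Lemma 4.3 with $\nu=0$ gives the contraction and $C(K_{s+1})\le C_0$. The claim follows by induction, and the explicit range comes from (11). ∎

The range $\eta\le1/L(C_0)$ contains the range $\eta\le c_{\mathrm{pg}}$ of [5]; see Appendix B.

## 5. Global Convergence in the Model-Free Setting

When the model is unknown, the gradient is replaced by the estimator of [3, 4, 5]. Put $d=mn$.

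> **Algorithm 1 (Gradient estimate from rollouts).**
> Input: gain $K$, radius $r$, rollout length $\ell$, sample size $n_{\mathrm{sample}}$.
>
> Independently for $i=1,\dots,n_{\mathrm{sample}}$:
> 1. Draw $U_i$ uniformly from $\{U\in\mathbb R^{m\times n}:\|U\|_F=r\}$.
> 2. Run (1) with gain $K+U_i$, a fresh initial state and fresh noise.
> 3. Record $\widehat C_i=\sum_{t=0}^{\ell-1}(x_t^\top Qx_t+u_t^\top Ru_t)$.
>
> Output: $\displaystyle\widehat\nabla C(K)=\frac1{n_{\mathrm{sample}}}\sum_i\frac d{r^2}\widehat C_iU_i$.

We make the two boundedness assumptions of [5, Theorem 5.1]. There are constants $\xi$ and $z\ge1$ such that, under every gain of cost at most $2C_0$, the initial state and the recorded cost satisfy

$$
\|x_0\|\le\xi,\qquad \widehat C\le z\,\mathbb E[\widehat C\mid x_0]\qquad\text{almost surely.}
\tag{13}
$$

With the convention $1/0=\infty$, define

$$
\tau=\frac{C_0}{\sigma_0\sigma_Q}\ge1,\qquad
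\epsilon_0=\sigma_0\min\Big\{\frac{\sigma_Q}3,\frac{\sigma_R}{(8b\tau)^2}\Big\},\qquad
c_0=\max\{C_0,\ C(K^*)+\epsilon_0\},
\tag{14}
$$

and put $L=L(c_0)$ and $M=2z\xi^2C_0/\sigma_0$. The level $c_0$ exceeds $C_0$ only when $K_0$ is nearly optimal, in which case sampling error can raise the cost slightly.

**Theorem 5.1 (Model-free policy gradient).** *Assume (13). Let $\epsilon>0$, $0<\mu<1$ and $N\ge1$, and put $\nu=\sqrt{2\lambda\min\{\epsilon,\epsilon_0\}}$. Run $K_{s+1}=K_s-\eta\widehat\nabla C(K_s)$ with $0<\eta\le1/L$ and*

$$
0<r\le\frac{\nu}{2\sqrt d\,L},\qquad
\ell\ge2\tau\log\frac{4C_0}{Lr^2},\qquad
n_{\mathrm{sample}}\ge32\Big(\frac{dM}{r\nu}\Big)^2\log\frac{2N}\mu .
\tag{15}
$$

*Then with probability at least $1-\mu$, for all $s<N$, we have $K_{s+1}\in\mathcal K$ and*

$$
g(K_{s+1})\le\Big(1-\eta\frac{\sigma_R\sigma_0^2}{\|\Sigma_{K^*}\|}\Big)\max\{g(K_s),\epsilon\}.
$$

*Thus each step contracts the gap at this rate unless the gap is already at most $\epsilon$, in which case it stays at most $\epsilon$.*

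*Proof.* See Appendix C. ∎

Every $\eta\le c_{\mathrm{pg}}$ is again admissible (Appendix B). We have $c_0\le\frac43C_0$ and $\lambda\ge\sigma_0\sigma_R/\tau$, and (11) bounds $L$ on both sides. Substituting these bounds into (15) gives admissible values of $1/r$, $\ell$ and $n_{\mathrm{sample}}$ that are polynomial in

$$
d,\quad \|R\|,\quad b,\quad C_0,\quad \sigma_0^{-1},\quad \sigma_Q^{-1},\quad \sigma_R^{-1},\quad \xi,\quad z,\quad \epsilon^{-1},\quad \log(2N/\mu).
$$

As $\epsilon\to0$ one may take $\ell=O(\log(1/\epsilon))$ and $n_{\mathrm{sample}}=O(\epsilon^{-2}\log(2N/\mu))$. The corresponding orders in [5] are $\epsilon^{-2}$ and $\epsilon^{-4}$. Without multiplicative noise, a sample complexity of order $\epsilon^{-2}$, up to logarithms, was obtained in [12].

## 6. Conclusions

The convergence theorems of [5] follow from two uses of one Lyapunov test. Applied to the current value matrix, it handles the Gauss–Newton and natural gradient steps. Applied to the current covariance, it handles every small step, whether it follows the exact gradient, an estimated gradient or an exploratory direction. The special form of the noise entered only through the constant $b$. The proofs therefore apply to any i.i.d. square-integrable pairs $(\widetilde A,\widetilde B)$, with $b^2=\max\{\|\mathbb E\,\widetilde B\widetilde B^\top\|,\|\mathbb E\,\widetilde B^\top\widetilde B\|\}$.

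## Appendix A. Standard facts

**Trace and norm inequalities.** Let $X,Y\succeq0$, and let $\sigma$ be the smallest eigenvalue of $X$. Then $\|Y\|\le\operatorname{Tr}Y$ and, for any $Z$ of compatible size,

$$
\sigma\operatorname{Tr}Y\le\langle X,Y\rangle\le\|X\|\operatorname{Tr}Y,\qquad
\sigma\|Z\|_F\le\|ZX\|_F\le\|X\|\,\|Z\|_F .
$$

**Moments on the sphere.** If $U$ is uniform on the sphere of radius $r$ in a $d$-dimensional Euclidean space, then by symmetry $\mathbb E\,U=0$ and $\mathbb E\,\langle V,U\rangle U=(r^2/d)V$ for every $V$. In particular $\mathbb E|\langle V,U\rangle|\le r/\sqrt d$ for unit $V$.

**Vector Hoeffding inequality** [16, Theorem 3.5]. If $X_1,\dots,X_k$ are independent mean-zero vectors in a Euclidean space with $\|X_i\|\le a$ almost surely, then for $t>0$,

$$
\mathbb P\Big(\Big\|\frac1k\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{kt^2}{2a^2}\Big).
$$

## Appendix B. Comparison of step sizes

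No convergence proof depends on this appendix. It checks only that our step size ranges contain the original one, whose endpoint is [5, Theorem B.9]

$$
c_{\mathrm{pg}}=\frac1{16}\min\bigg\{\frac{1}{\tau^2\,h_B\,\overline{h_1}\,(\|A\|+\overline{h_2}\|B\|+1)},\ \frac1{\sigma_0\tau\,\overline{\|R_K\|}}\bigg\}.
$$

Here bars denote maxima over $\{C(K)\le C_0\}$, the function $h_2$ is nonnegative, and

$$
h_B=\frac{b^2}{\|B\|}\ge b,\qquad
h_1(K)=\frac{2C(K)}{\sigma_Q}\sqrt{\frac{\|R_K\|\,g(K)}{\sigma_0}} .
$$

**Lemma B.1.** *We have $L(C_0)\le L(c_0)\le1/c_{\mathrm{pg}}$.*

*Proof.* The first inequality holds because $C_0\le c_0$. For the second, note that

$$
1/c_{\mathrm{pg}}\ge16\max\big\{\tau b\,\overline{h_1},\ \sigma_0\tau\overline{\|R_K\|}\big\}.
$$

If $C(K)\le C_0$, then (4) and (7) give $\|\Sigma_K\|\le\sigma_0\tau$, $\kappa_K\le3b\tau$ and $2\|\Sigma_K\|\|E_K\|_F\le h_1(K)$. Hence

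$$
L_K\le9\tau b\,\overline{h_1}+3\sigma_0\tau\overline{\|R_K\|}\le1/c_{\mathrm{pg}} .
$$

If instead $g(K)\le\epsilon_0$, then $C(K)\le\frac43C_0$, so $\|\Sigma_K\|\le\frac43\sigma_0\tau$ and $\kappa_K\le4b\tau$. By (7) and (14),

$$
(2\kappa_K\|E_K\|_F)^2\le(8b\tau)^2\|R_K\|\epsilon_0/\sigma_0\le\|R_K\|^2 .
$$

By (8), $\sigma_0\|P_K-P_{K^*}\|\le\langle P_K-P_{K^*},\Sigma_0\rangle\le\epsilon_0$. Therefore $\|R_K\|\le\|R_{K^*}\|+b^2\epsilon_0/\sigma_0\le2\|R_{K^*}\|$, and

$$
L_K\le6\|\Sigma_K\|\|R_K\|\le16\sigma_0\tau\|R_{K^*}\|\le1/c_{\mathrm{pg}} .\qquad∎
$$

## Appendix C. Model-free policy gradient descent

We use the assumptions and notation of Theorem 5.1. From $\nu^2\le2\lambda\epsilon_0$, together with (11), (14) and (15), we have

$$
3b\nu\le\sigma_0\sigma_R,\qquad Lr^2\le\nu^2/L\le\epsilon_0 .
$$

**Lemma C.1 (Gradient estimate).** *If $K\in\mathcal K$ and $C(K)\le c_0$, then $\|\widehat\nabla C(K)-\nabla C(K)\|_F\le\nu$ with probability at least $1-\mu/N$.*

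*Proof.* Consider one sample $Z=(d/r^2)\,\widehat C\,U$, and put $K'=K+U$.

*Exploratory gains.* By (12), $\kappa_Kr\le\kappa_K\nu/L\le\frac13$. So Lemma 3.5 applies to $\Delta=\pm U$, and adding the two expansions gives

$$
C(K+U)+C(K-U)\le2C(K)+Lr^2\le2C_0+3\epsilon_0 .
$$

Since $C(K-U)\ge\sigma_0\sigma_Q\ge3\epsilon_0$, we get $C(K')\le2C_0$.

*Truncation.* By (4), $\Sigma_{K'}\preceq2\tau\Sigma_0$. Hence $\mathcal F_{K'}(\Sigma_{K'})=\Sigma_{K'}-\Sigma_0\preceq(1-\frac1{2\tau})\Sigma_{K'}$. Iterating this inequality and using (15),

$$
0\le C(K')-\mathbb E[\widehat C\mid U]=\langle Q_{K'},\mathcal F_{K'}^\ell(\Sigma_{K'})\rangle\le2C_0e^{-\ell/(2\tau)}\le\tfrac12Lr^2 .
$$

*Bias.* Combining this with (10) gives

$$
\mathbb E[\widehat C\mid U]=C(K)+\langle\nabla C(K),U\rangle+\varphi(U),\qquad|\varphi(U)|\le Lr^2 .
$$

By the moments on the sphere, $\mathbb EZ-\nabla C(K)=(d/r^2)\,\mathbb E[\varphi(U)U]$. Its inner product with any $V$ of unit Frobenius norm is at most $dL\,\mathbb E|\langle V,U\rangle|\le\sqrt d\,Lr$. Thus $\|\mathbb EZ-\nabla C(K)\|_F\le\nu/2$.

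*Concentration.* By (13) and (4), $0\le\widehat C\le z\,x_0^\top P_{K'}x_0\le M$, so $\|Z-\mathbb EZ\|_F\le2dM/r$. The vector Hoeffding inequality and (15) give

$$
\mathbb P\big(\|\widehat\nabla C(K)-\mathbb EZ\|_F\ge\nu/2\big)\le2\exp\Big(-\frac{n_{\mathrm{sample}}\,r^2\nu^2}{32\,d^2M^2}\Big)\le\frac\mu N .\qquad∎
$$

*Proof of Theorem 5.1.* Call step $s$ *accurate* if $\|\widehat\nabla C(K_s)-\nabla C(K_s)\|_F\le\nu$. Suppose $K_s\in\mathcal K$, $C(K_s)\le c_0$, and step $s$ is accurate. Then Lemma 4.3 gives $K_{s+1}\in\mathcal K$ and

$$
g(K_{s+1})\le(1-2\eta\lambda)g(K_s)+\eta\lambda\min\{\epsilon,\epsilon_0\}
\le(1-\eta\lambda)\max\big\{g(K_s),\min\{\epsilon,\epsilon_0\}\big\},
$$

where we used $\eta\lambda\le\frac13$ from (11). This implies the claimed inequality, and also $C(K_{s+1})\le c_0$.

By induction, $C(K_s)\le c_0$ whenever all earlier steps were accurate. Each step uses fresh samples, so Lemma C.1, applied conditionally on the past, shows that step $s$ is the first inaccurate one with probability at most $\mu/N$. Summing over $s<N$ completes the proof. ∎
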